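# Online Algorithms for Parking Permits with Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rent-or-buy with $k$ expert predictions when purchases expire, that is, the parking permit problem. If one expert is correct, the optimal competitive ratio is $\log_2\log_2 k\pm O(1)$ for deterministic algorithms and $\ln\ln\ln k+2\ln\ln\ln\ln k\pm O(1)$ for randomized ones. General results on online covering give only $O(\log k)$. Our algorithms tolerate prediction errors at a constant cost per mispredicted day, and they can be made robust.

## 1. Introduction

Many purchases last for a limited time. A commuter chooses among daily, monthly and annual passes, and a company reserves servers for an hour or for three years. The decision to rent or buy then recurs at many time scales at once. The standard model for this is the *parking permit* problem (Meyerson, 2005).

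Gollapudi & Panigrahi (2019) determined what it is worth to know that the input of a ski rental instance is one of $k$ predictions. The best deterministic ratio is the $k$-acci constant, which rises from 1 through the golden ratio towards 2. This sequence is bounded because ski rental is 2-competitive with no advice at all. Parking permits, which they mention as a relative of ski rental, have no such ceiling: without advice, the ratio grows with the number of permit types. We ask what replaces the $k$-acci constants for this problem, and answer up to an additive constant.

**The parking permit problem.** A menu lists $K$ permit types. After removing dominated types and scaling, the prices are $1=c_1<\dots<c_K$ and the integer durations are $d_1<\dots<d_K$. A permit of type $i$ starting on day $s\ge1$ covers days $s,\dots,s+d_i-1$. A finite set $R$ of *rainy* days is revealed one day at a time, and each rainy day must be covered when it arrives.

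We write $\mathsf{opt}(A)$ for the least cost of covering a set $A$, and $\mathsf{opt}=\mathsf{opt}(R)$. The function $\mathsf{opt}(\cdot)$ is monotone and subadditive, and $\mathsf{opt}(A)\le|A|$. Throughout, $\log$ has base 2.

**Consistency and Robustness.** At the outset, $k\ge2$ experts announce finite sets $R_1,\dots,R_k$. The prediction error is $\Delta=\min_i|R\,\triangle\,R_i|$. For ski rental these sets are initial intervals, and $\Delta$ is the error used by Gollapudi & Panigrahi (2019). As in their work, an algorithm is *$\alpha$-consistent* if $\mathsf{alg}\le\alpha(\mathsf{opt}+\Delta)$, and *$\beta$-robust* if $\mathsf{alg}\le\beta\cdot\mathsf{opt}$ on every input. For randomized algorithms, $\mathsf{alg}$ is the expected cost against an oblivious adversary. We seek the best $\alpha$, as a function of $k$, that holds for all menus.

**Related work.** Without advice, the optimal ratios are $\Theta(K)$ for deterministic and $\Theta(\log K)$ for randomized algorithms (Meyerson, 2005). Coester & Turoczy (2026) sharpened these to $K$ and $\ln K+\ln\ln K+O(1)$. We use their multiplicative update and their rounding.

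Building on Naor et al. (2022), Ameli et al. (2025) give ratios $O(\log|R|)$ and $O(\log\log|R|)$. Given a single prediction, they replace $|R|$ by its error. Coester et al. (2026) use a predicted dual solution. Bhore et al. (2026) steer an algorithm for a related acknowledgment problem by the offline optimum of the input seen so far, as we do.

For $k$ experts, Anand et al. (2022) give an $O(\log k)$-competitive algorithm for fractional covering, which is tight for set cover. With online rounding, this gives consistency $O(\log k)$ for parking permits, the best earlier bound that we know of. Eliáš et al. (2024) study caching and scheduling with a finite class of predicted inputs. Like them, we merge the predictions into one forecast that is seldom revised. For this we use halving (Littlestone, 1988) and weighted majority (Littlestone & Warmuth, 1994).

**Our Contributions.** For large $k$, let
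$$\rho_k=\ln\ln\ln k+2\ln\ln\ln\ln k.$$

- When some expert is correct, the optimal deterministic ratio lies between $\log\log k-4$ and $\log\log k+15$. The optimal randomized ratio is $\rho_k\pm O(1)$. (Section 2)
- With prediction errors, the same ratios hold up to an additive constant, at an extra cost of only $13\Delta$. (Section 3)
- The algorithms can be made robust while keeping their consistency optimal up to an additive constant. (Section 4)

**Why Additional Experts Cost So Little.** A majority vote among the experts not yet refuted is wrong at most $\log k$ times. Staking about $\mathsf{opt}$ on each vote would give a ratio of order $\log k$. We stake only about $\mathsf{opt}/\log k$ at a time, so all the wrong votes together cost $O(\mathsf{opt})$.

This leaves the permits priced between $\mathsf{opt}/\log k$ and $\mathsf{opt}$, which we buy without consulting the experts. Their prices span a factor of $\log k$. We pay the logarithm of this factor, or its double logarithm with randomization. The lower bounds show that no other use of the experts does better.

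## 2. The Ideal Scenario: One Prediction Is Correct

To *spend $b$* on day $u$ means to buy the longest type of price at most $b$, starting on day $u$. Nothing is bought if $b<1$. We repeatedly use the following fact:

$(*)$ *If some permit of price at most $b$ covers days $u\le t$, then spending $b$ on day $u$ covers all of $[u,t]$.*

Let $V(t)=\mathsf{opt}(R\cap[1,t])$, with $V(0)=0$. This quantity is nondecreasing and is known on day $t$. If a permit with start $s$ and price $p$ covers $t$, then
$$V(t)\le V(s-1)+p.\tag{1}$$
Equality holds if the permit belongs to an optimal cover of $R\cap[1,t]$, because the other permits of that cover must cover $R\cap[1,s-1]$.

We place breakpoints on the values of $V$. Let $m=\lceil\log k\rceil$. The *segments* $[i2^j,(i+1)2^j)$, for integers $m\le i<2m$ and $j\in\mathbb Z$, partition $(0,\infty)$. Their endpoints are the *breakpoints*.

Equivalently, the breakpoints are the numbers $z=o\cdot2^j$ with $o$ odd and $0<o<2m$. We call $h(z)=2^j$ the *height* of $z$. Note that $z+h(z)$ is a breakpoint of greater height, and so is $z-h(z)$ unless it is 0.

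A rainy day $t$ *belongs to* the segment $[x(t),x(t)+D(t))$ that contains $V(t)$. The width $D(t)$ is nondecreasing in $t$, and
$$mD(t)\le V(t)<2mD(t).\tag{2}$$
In particular, $D(t)\le\mathsf{opt}/m$, and the segments to which rainy days belong have total width at most $2\,\mathsf{opt}$.

A *witness* for a rainy day $t$ is a permit covering $t$ whose start $s$ and price $p$ satisfy
$$p\ge2D(t)\qquad\text{and}\qquad V(s-1)+p<x(t)+D(t).\tag{3}$$
Thus a witness is an expensive permit that completes a nearly optimal cover of the past. A rainy day is *heavy* if it has a witness and *light* otherwise. This can be decided on the day itself.

**Lemma 1.** *In a segment $[x,x+D)$, all heavy days precede all light days. The light days can be covered at cost less than $3D$. If there is a light day, then $D$ is a positive integer.*

*Proof.* Let $t$ be heavy with witness $(s,p)$. By (3), $V(s-1)<x$. Hence every earlier rainy day of the segment lies in $[s,t]$ and has the same witness.

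Now let $t_1$ be the last light day of the segment. In an optimal cover of $R\cap[1,t_1]$, take a permit $(s_1,p_1)$ covering $t_1$. Let $t_2$ be the last light day of the segment before $s_1$, and repeat until none is left. The resulting permits $(s_1,p_1),\dots,(s_r,p_r)$ cover the light days.

Each satisfies $V(s_i-1)+p_i=V(t_i)<x+D$. Since $t_i$ is light, this forces $1\le p_i<2D$. As $D$ is a power of two, it is an integer. For $i<r$ we also have $p_i\le V(t_i)-V(t_{i+1})$. The total price is therefore at most $V(t_1)-V(t_r)+p_r<3D$. ∎

The algorithm, given in Fig. 1, consists of two rules, each of which ignores the other's purchases. An expert *survives* on day $t$ if her prediction agrees with $R$ on $[1,t]$. A purchase may include permits that start in the future, and we charge for these immediately.

```
for each rainy day t do
  Ruler:   for each breakpoint z in (V(t-1), V(t)] with h(z) ≥ 1/2 do
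             spend 2h(z)
  Halving: if t is light and no earlier Halving purchase covers t then
             F = the days ≥ t on which at least half of the
                 surviving experts predict rain
             buy an optimal cover of the longest prefix of F
                 that can be covered at cost at most 3D(t)
```

*Figure 1. The deterministic algorithm when some prediction is correct*

**Theorem 1.** *If $\Delta=0$, the algorithm in Fig. 1 covers $R$ and satisfies $\mathsf{alg}\le(\log\log k+15)\,\mathsf{opt}$.*

The theorem follows by adding the bounds in the next two lemmas.

**Lemma 2.** *On every input, Ruler covers all heavy days at cost at most $(\log\log k+6)\,\mathsf{opt}$.*

*Proof.* Let $t$ be heavy, with segment $[x,x+D)$ and witness $(s,p)$. The interval $(V(s-1),x]$ contains the breakpoint $x$. Let $z$ be a breakpoint of greatest height in it. Then $z-h(z)\le V(s-1)$ and $z+h(z)>x$. Since $z+h(z)$ is a breakpoint, it is at least $x+D$. By (3),
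$$p<x+D-V(s-1)\le2h(z).$$
The value $V$ first reaches $z$ on a day in $[s,t]$. Ruler spends $2h(z)$ on that day, which covers $t$ by $(*)$.

For the cost, consider the breakpoints of height $2^j$ that are at most $\mathsf{opt}$. There are none if $2^j>\mathsf{opt}$. Otherwise there are at most $\min\{m,(\mathsf{opt}/2^j+1)/2\}$ of them, so they cost at most $\min\{2^{j+1}m,\ \mathsf{opt}+2^j\}$.

By the first bound, the heights $2^j\le\mathsf{opt}/(2m)$ cost at most $2\,\mathsf{opt}$ in total. At most $\lceil\log2m\rceil$ heights remain. By the second bound, they cost at most $(\lceil\log2m\rceil+2)\,\mathsf{opt}$. Finally, $\lceil\log2m\rceil=1+\lceil\log\log k\rceil\le\log\log k+2$. ∎

**Lemma 3.** *If $\Delta=0$, Halving covers all light days at cost at most $9\,\mathsf{opt}$.*

*Proof.* Consider a purchase on day $t$ with forecast $F$, and a light day $u\ge t$ of the same segment. Suppose $F$ agrees with $R$ on $[t,u]$. By Lemma 1, $F\cap[t,u]$ then consists of light days of this segment and costs less than $3D(t)$ to cover. So the purchase covers $u$. In particular it covers $t$, on which all survivors predict rain.

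If the next purchase occurs on a day $u$ of the same segment, it follows that $F$ is wrong somewhere in $(t,u]$. The number of survivors then falls by at least half between $t$ and $u$. One expert always survives, so this happens at most $\log k\le m$ times.

These repeat purchases cost at most $m\cdot3\,\mathsf{opt}/m$. The first purchases of the segments cost at most $3\cdot2\,\mathsf{opt}$. ∎

We next show that Theorem 1 is optimal up to its additive constant. Both of our lower bounds use the menu
$$c_i=i,\qquad d_i=N^{i-1}\qquad(1\le i\le K).$$
A sequence of *gaps* $g_1,\dots,g_{n-1}\in\{1,\dots,K-1\}$ with $n\le N$ encodes the rainy days $t_1=1$ and $t_{r+1}=t_r+d_{g_r}$. A permit of type $i$ starting on a rainy day covers exactly the rainy days up to the next gap of value at least $i$. Consequently,
$$\mathsf{opt}=\min\sum_{\text{runs}}(1+\text{largest gap inside the run}),\tag{4}$$
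where the minimum is over partitions of the rainy days into consecutive runs, and a run of one day costs 1.

We may assume that the algorithm is *lazy*: it buys only on an uncovered rainy day, and then buys one permit starting that day. Indeed, a lazy algorithm can simulate any other and, when needed, copy the type of a simulated permit covering the current day. The copy expires no earlier than the original, so no permit is copied twice.

**Theorem 2.** *For every $k\ge2$, there are a menu and $k$ predictions for which every deterministic algorithm has ratio at least $\log\log k-4$ on some input with $\Delta=0$.*

*Proof.* The case $k=2$ is trivial, so let $k\ge3$. Set $K=N=k$ and $S=\frac12\log(k/3)$. The experts predict all gap sequences with $\sum_r\log(g_r+1)\le S$, including the empty one.

To count them, give each finite sequence of positive integers the weight $\prod_r(g_r+1)^{-2}$. The total weight is $1/(2-\pi^2/6)<3$, and each predicted sequence has weight at least $3/k$. So $k$ experts suffice.

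As in Meyerson (2005), the adversary makes it rain when the current permit expires. Suppose the algorithm buys type $a_r$ on day $t_r$. If $(a_1,\dots,a_r)$ is a predicted sequence, the adversary sets $g_r=a_r$. Otherwise it stops. If it stops after $n$ rainy days, then $\Delta=0$ and
$$\mathsf{alg}=\sum_{r\le n}a_r,\qquad\sum_{r\le n}\log(a_r+1)>S.\tag{5}$$

Define
$$f(y)=y-1-\log y,\qquad\Phi(y)=(y+1)\log y-3(y-1).$$
Direct calculation gives $\Phi(y)=2\Phi(y/2)+f(y)$. The function $f$ is nonnegative and increasing on $[2,\infty)$. The function $\Phi$ is convex on $[1,\infty)$ with $\Phi(1)=0$, so $\Phi^+=\max\{\Phi,0\}$ is convex and nondecreasing there.

We claim that every gap sequence with optimal cost $Y$ satisfies
$$\sum_rf(g_r+1)\ge\Phi^+(Y).\tag{6}$$
For a single day, both sides are 0. Otherwise, split the days at a largest gap $g$, and let the two parts have optimal costs $Y_1$ and $Y_2$. By (4), $Y\le Y_1+Y_2$ and $2\le Y\le g+1$. By induction, the left side of (6) is at least
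$$\Phi^+(Y_1)+\Phi^+(Y_2)+f(g+1)\ \ge\ 2\Phi^+(Y/2)+f(Y)\ \ge\ \Phi^+(Y).$$

Now apply (6) to the adversary's input, with $Y=\mathsf{opt}$. Since $a_r=f(a_r+1)+\log(a_r+1)$, (5) gives
$$\mathsf{alg}>\Phi(Y)+S\ge Y\log Y-3Y+\tfrac12\log k.$$
Dividing by $Y$ and using $y\ge\log y$,
$$\frac{\mathsf{alg}}{\mathsf{opt}}>\log Y-3+\log\frac{\log k}{2Y}=\log\log k-4.\qquad∎$$

### 2.1. Randomized Algorithms

Only Ruler needs to be replaced. Assume that $k$ is large. Let $\varepsilon=1/\ln\ln m$ and $b_j=(1+\varepsilon)^j$ for $j\ge0$. A purchase *of class $j$* spends $b_j$. On a heavy day $u$, define
$$\sigma_j(u)=\begin{cases}\varepsilon^3&\text{if }D(u)\le b_j\le4D(u)/\varepsilon,\\ \varepsilon^2/\ln m&\text{if }4D(u)/\varepsilon<b_j\le8m^2D(u),\\ 0&\text{otherwise.}\end{cases}$$
The two ranges contain $O(\varepsilon^{-2})$ and $O(\varepsilon^{-1}\ln m)$ classes, so $\sum_j\sigma_j(u)=O(\varepsilon)$. Their union is nonempty, since $8m^2D(u)>1$ by (2).

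We insert these values into the update rule and rounding of Coester & Turoczy (2026). The rule first buys fractionally. On a heavy day $u$, let $q_j$ be the mass of class-$j$ purchases valid on $u$. While $\sum_jq_j<1$, run a clock and buy mass of each class $j$ at rate
$$\frac{q_j+\sigma_j(u)}{b_j}.$$
Then, if the rule holds no valid actual permit, it makes one actual purchase. The class is chosen with probability proportional to the mass bought that day.

**Lemma 4.** *On every input, this rule covers all heavy days at expected cost at most $(\rho_k+O(1))\,\mathsf{opt}$.*

*Proof.* By induction on the day, each purchase is made with probability equal to its mass. Indeed, the rule never holds two valid permits. So the probability that it holds none at the start of a heavy day is one minus the valid mass, which is the mass bought that day. Fractional cost accrues at rate at most $\sum_j(q_j+\sigma_j(u))\le1+O(\varepsilon)$. It therefore suffices to bound the total clock time.

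For $r\ge0$, let $G_r$ be the set of heavy days $t$ with $\mathsf{opt}/m^{r+1}<V(t)\le\mathsf{opt}/m^r$. Fix $t\in G_r$ with witness $(s,p)$. Write $D=D(t)$, $\ell=V(t)-V(s-1)$ and $U=G_r\cap[s,t]$. By (1) and (3),
$$\ell\le p<\ell+D,\qquad p<2\ell.$$
Choose $j$ with $p\le b_j\le(1+\varepsilon)p$, and let $\sigma=\min_{u\in U}\sigma_j(u)$.

Let $\hat q$ be the class-$j$ mass bought so far on days of $U$. By $(*)$ it stays valid through day $t$. So on these days $\hat q\le q_j\le1$, and $\hat q$ grows at rate at least $(\hat q+\sigma)/b_j$. The clock time spent on $U$ is therefore at most
$$b_j\ln(1+1/\sigma).\tag{7}$$
Every $u\in U$ satisfies
$$D(u)\le b_j<4\ell\le4V(t)<4mV(u)<8m^2D(u).$$
There are two cases.

- If $p>D/\varepsilon$, then $\ell>(1-\varepsilon)p$ and $\sigma\ge\varepsilon^2/\ln m$. So (7) is at most $A\ell$, where
$$A=\frac{1+\varepsilon}{1-\varepsilon}\ln\Big(1+\frac{\ln m}{\varepsilon^2}\Big)=\ln\ln m+2\ln\ln\ln m+O(1).$$
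- If $p\le D/\varepsilon$, then every $u\in U$ has $V(u)\ge V(t)-\ell\ge mD-D/\varepsilon\ge mD/2$. Hence $D(u)\ge D/2$ and $b_j\le4D(u)/\varepsilon$, so $\sigma=\varepsilon^3$. Now (7) is $O(\ell\ln\ln\ln m)$, which is again at most $A\ell$ for large $k$.

Apply this bound to the last day of $G_r$, then to the last day of $G_r$ before the start of its witness, and so on. The resulting sets $U$ partition $G_r$. The intervals $(V(s-1),V(t)]$ are disjoint, so the values $\ell$ sum to at most $\mathsf{opt}/m^r$. Summing over $r$, the expected cost is at most
$$(1+O(\varepsilon))\,\frac m{m-1}\,A\cdot\mathsf{opt}=(\rho_k+O(1))\,\mathsf{opt}.\qquad∎$$

Together with Lemma 3, this proves the following.

**Theorem 3.** *If $\Delta=0$, the randomized rule together with Halving satisfies $\mathsf{alg}\le(\rho_k+O(1))\,\mathsf{opt}$.*

Both terms of $\rho_k$ are necessary.

**Theorem 4.** *For all large $k$, there are a menu and $k$ predictions for which every randomized algorithm has ratio at least $\rho_k-O(1)$ on some input with $\Delta=0$.*

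For the proof, draw gaps independently with $\Pr[g\ge i]=1/i$ for integers $i\ge1$. A permit of price $i$ then covers $i$ rainy days on average, so an online algorithm has no good choice. An offline algorithm can pick out the unusually long runs.

An *$a$-block* is obtained by drawing gaps until the first one of value at least $a$, which is discarded. It has $a$ days in expectation. Let $a\mu(a)$ be its expected cost under formula (4). Note that $\mu(1)=1$ and $\mu(a)\ge1/a$.

**Lemma 5.** *There is a constant $c>0$ such that, for all sufficiently large integers $L$ and all $a$ with $\mu(a)\ge1/(L-1)$,*
$$\mu(L^3a)\le\mu(a)-c\,e^{-L}\ln L.$$

*Proof.* Let $B=L^3$. Cut a $Ba$-block at its gaps of value at least $a$, and call the pieces *atoms*. There are $B$ atoms in expectation. Given the cut gaps, the atoms are independent $a$-blocks.

Measure the gaps between atoms in units of $a$. They are independent draws with $\Pr[G\ge j]=1/j$ for integers $j\ge1$, stopped at the first $G\ge B$. A *$j$-cluster* is a maximal run of atoms whose separating gaps are all below $j$.

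Start from $j=L$ and repeatedly replace $j$ by $\lceil(1+1/L)j\rceil$. Let $J$ be the set of values obtained that are at most $L^2$. Each step multiplies $j$ by at most $1+2/L$, so $\frac12L\ln L\le|J|\le L^2$.

For $j\in J$, call a $j$-cluster *large* if it has at least $Lj$ atoms. Call it *selected* if it is large and lies in no large $j'$-cluster with $j'\in J$ and $j'>j$. Any two clusters are nested or disjoint, so selected clusters are disjoint.

Covering each atom separately has expected cost $Ba\mu(a)$. Instead, cover each selected $j$-cluster by one permit of price $ja$. The selection depends only on the cut gaps, so given these, each selected $j$-cluster saves in expectation at least
$$Lj\cdot a\mu(a)-ja\ge ja/L.\tag{8}$$

To count selected clusters, consider a two-sided infinite sequence of atoms with independent gaps $G$. Let $\pi_j$ be the probability that atom 0 is the first atom of a selected $j$-cluster. Then our block has $B\pi_j$ selected $j$-clusters in expectation. To see this, fix a finite sequence of gaps below $B$ and one of its atoms. The probability that the $B$-cluster of atom 0 has these gaps, with atom 0 in that position, is $1/B$ times the probability that the block has these gaps. The factor $1/B$ comes from the left boundary. Now sum over all sequences and all positions that begin a selected $j$-cluster.

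Let $E$ be the event that atom 0 begins a $j$-cluster whose size lies in $[Lj,(L+1)j)$ and whose two boundary gaps are both at least $2j$. Since $j\ge L$,
$$\Pr[E]=\frac1{2j}\Big(1-\frac1j\Big)^{Lj-1}\Big(1-\Big(1-\frac1j\Big)^j\Big)\cdot\frac12=\Omega(e^{-L}/j).$$
Condition on $E$, and consider the enclosing $j'$-cluster for $j'\in J$ with $j'>j$.

- If $j'\le2j$, it has the same atoms. It is not large, because $(L+1)j\le Lj'$.
- If $j'>2j$, it can be large only by gaining more than $(L-1)j'/4$ atoms on one side. The gaps between these new atoms are independent of $E$. So for each side the probability is at most $(1-1/j')^{(L-1)j'/4-1}\le2e^{-(L-1)/4}$.

Given $E$, the cluster thus fails to be selected with probability at most $4L^2e^{-(L-1)/4}\le1/2$. Hence $\pi_j=\Omega(e^{-L}/j)$. By (8), the expected saving is at least
$$\sum_{j\in J}B\pi_j\,\frac{ja}L=Ba\cdot\Omega(e^{-L}\ln L).\qquad∎$$

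*Proof of Theorem 4.* For large $L$, let $a_L$ be the least $a$ with $\mu(a)<1/(L-1)$. It exists by repeated application of Lemma 5.

Starting from $a_{L-1}$, we must lower $\mu$ by only $O(L^{-2})$. This takes $O(e^L/(L^2\ln L))$ applications of the lemma, each of which adds $3\ln L$ to $\ln a$. Thus $\ln a_L\le\ln a_{L-1}+O(e^L/L^2)$. Summing gives $\ln a_L=O(e^L/L^2)$.

Take $L=\lfloor\rho_k-C\rfloor$ for a sufficiently large constant $C$. For large $k$ we have $L\ge\ln\ln\ln k$, so $e^L/L^2\le e^{-C}\ln\ln k$. Hence $K=a_L$ satisfies $K^3\le\ln k$. Also $K\ge1/\mu(K)>L-1$.

Set $N=K^2$, and let the input be a $K$-block truncated to its first $N$ days. There are at most $K^N\le e^{K^3}\le k$ possible inputs, and we give each to an expert. Truncation cannot raise the optimum, so $\mathbb E[\mathsf{opt}]<K/(L-1)$.

When a lazy algorithm buys type $i$, the future gaps are independent of its history and its random bits. So the permit covers at most $i$ rainy days in conditional expectation, which is its price. Summing over purchases,
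$$\mathbb E[\mathsf{alg}]\ge\mathbb E|R|=K\big(1-(1-1/K)^N\big)\ge K-1.$$
Some input in the support therefore has ratio at least $(L-1)(1-1/K)\ge L-2$. ∎

## 3. Experts Who Make Mistakes

We now allow $\Delta>0$. Lemmas 2 and 4 do not involve the predictions, so only Halving must change. Revising the forecast after every mistake would be too expensive, since a revision costs about $D$ while a mistake adds only 1 to the error. We therefore keep each forecast until it has made $D$ mistakes. Fig. 2 describes one *round* of the new rule.

```
on a light day t, if no round is in progress:
  D = D(t)
  if no earlier round had this value of D then set every weight w_i = 1
  F = the days ≥ t on which experts holding at least half of the
      total weight predict rain
  buy an optimal cover of the longest prefix of F
      that can be covered at cost at most 4D
  for u = t, t+1, ... as long as V(u) lies in the segment of t do
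    if u is rainy and not in F then spend 1
    if F and R differ on D days of [t,u] then
      φ_i = the fraction of these D days on which expert i is wrong
      multiply each w_i by 1 - φ_i/2
      end the round as failed
```

*Figure 2. The rule for light days with non-zero error*

**Lemma 6.** *The rule in Fig. 2 covers all light days at cost at most $35\,\mathsf{opt}+13\Delta$.*

*Proof.* Every light day lies in a round, and $D$ is a positive integer by Lemma 1. Let $u$ be a rainy day in a round that began on day $t$. If $u\notin F$, spending 1 covers it.

If $u\in F$, then $F\cap[t,u]$ consists of light days of one segment and at most $D$ dry days. By Lemma 1, it costs less than $4D$ to cover. So the initial purchase covers $u$.

Each round costs at most $5D$. Each segment has at most one round that does not fail, so such rounds cost at most $10\,\mathsf{opt}$ in total.

Fix a value of $D$. Let $n_D$ be the number of failed rounds with this value, and let $\Delta_D$ be the number of mistakes that the overall best expert makes during them. Whenever $F$ is wrong, at least half of the weight is wrong. Each failure therefore multiplies the total weight by at most $3/4$.

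Since $1-\varphi/2\ge2^{-\varphi}$ on $[0,1]$, the best expert keeps weight at least $2^{-\Delta_D/D}$. Hence $k(3/4)^{n_D}\ge2^{-\Delta_D/D}$, and these rounds cost at most
$$5Dn_D\le\frac5{\log(4/3)}(D\log k+\Delta_D)\le12.1\,(Dm+\Delta_D).$$
The values of $D$ are distinct powers of two, each at most $\mathsf{opt}/m$. So $\sum_DDm\le2\,\mathsf{opt}$. Rounds are disjoint in time, so $\sum_D\Delta_D\le\Delta$. The lemma follows. ∎

Combining Lemma 6 with Lemmas 2 and 4 gives the next theorem.

**Theorem 5.** *For $k$ experts and prediction error $\Delta$, there is a deterministic algorithm with*
$$\mathsf{alg}\le(\log\log k+41)\,\mathsf{opt}+13\Delta,$$
*and, for large $k$, a randomized algorithm with*
$$\mathsf{alg}\le(\rho_k+O(1))\,\mathsf{opt}+13\Delta.$$

**Remark.** Theorems 2 and 4 apply to every $\alpha$-consistent algorithm. The optimal consistency factors with errors are therefore also $\log\log k\pm O(1)$ and $\rho_k\pm O(1)$.

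## 4. Combining Robustness with Consistency

When every expert is far off, we would like to fall back on an algorithm $\mathcal B$ that uses no advice. Let $\beta$ be its competitive ratio. By Coester & Turoczy (2026, Theorems 1 and 2), we may take $\beta=K$ deterministically, or $\beta=\ln K+\ln\ln K+O(1)$ with randomization.

We use a standard threshold rule for switching between two algorithms (cf. Mahdian et al., 2012). Applied to our whole algorithm, it would multiply the consistency factor by a constant. We apply it only to the light days, so that the loss is additive.

Fix $\lambda>0$. The *hybrid* algorithm handles heavy days as before. It also simulates $\mathcal B$ and the rule in Fig. 2. Let $C(t)$ be the cost of the latter through day $t$. On a light day $t$, it chooses a simulated permit covering $t$. The permit comes from Fig. 2 if $C(t)\le\lambda\beta V(t)$, and from $\mathcal B$ otherwise. Unless that permit has already been copied, the algorithm buys one of the same type starting on day $t$.

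**Theorem 6.** *Let $H=\log\log k+6$ in the deterministic case, and let $H=\rho_k+O(1)$ be the bound of Lemma 4 in the randomized case. The hybrid algorithm satisfies*
$$\mathsf{alg}\le H\cdot\mathsf{opt}+\min\Big\{\Big(1+\frac1\lambda\Big)(35\,\mathsf{opt}+13\Delta),\ (1+\lambda)\beta\cdot\mathsf{opt}\Big\}.$$

*Proof.* Heavy days cost at most $H\cdot\mathsf{opt}$. Let $C\le35\,\mathsf{opt}+13\Delta$ be the final cost of the rule in Fig. 2. Considering the last day on which that rule is chosen, its copies cost at most $\min\{C,\lambda\beta\,\mathsf{opt}\}$.

Let $t$ be the last day on which $\mathcal B$ is chosen, if there is one. This day does not depend on any random choice. Since $R\cap[1,t]$ is itself an input, the copies from $\mathcal B$ have expected cost at most $\beta V(t)\le\min\{C/\lambda,\ \beta\,\mathsf{opt}\}$. Adding the three bounds proves the theorem. ∎

For fixed $\lambda$, the consistency factor remains optimal up to an additive constant, and the robustness factor is $H+(1+\lambda)\beta$. If $\beta\le H$, we can simply run $\mathcal B$ instead. Robustness at most $(2+\lambda)\beta$ is therefore always attainable with this consistency.

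## 5. Conclusions

When purchases expire, the $k$-acci constants of ski rental give way to an unbounded but very slowly growing sequence. We determined its deterministic and randomized versions up to additive constants, with and without prediction errors. We have not optimized these constants, and for moderate $k$ they exceed the leading terms, so the exact ratios for small $k$ remain open. It would also be interesting to know which other covering problems escape the general $\Theta(\log k)$ cost of consulting $k$ experts.
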